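\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Short Convergence Proof for Accelerated Push--Pull with Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study accelerated stochastic Push--Pull (ASPP) and its local-update version (LASPP), two methods of Dong, Xia, and Tao for nonconvex optimization over directed networks. Their linear speedup guarantees were derived from fifteen lemmas that bound a system of coupled errors. We give one short proof for both methods. The starting point is that the partial sums of the momentum increments within a round control both the tracking error and the local drift. In a root-mean-square norm, the coupled system then reduces to a single linear inequality. The resulting theorem contains both original theorems, under the same assumptions, for a wider range of step sizes, and with no larger constants. It also improves the dependence on the network.
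\end{abstract}

\section{Introduction}

When training data are spread over many machines, learning becomes a problem of the form
\begin{equation}\label{problem}
\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Agent $i$ can sample stochastic gradients of its own, possibly nonconvex, objective $f_i$, and messages travel along the edges of a directed graph. One would like the number of communication rounds to fall in proportion to the number $n$ of agents and to the number $K$ of local steps per round.

Dong, Xia, and Tao \cite{DXT} proved that LASPP has both properties: for small $\epsilon$, it reaches $\epsilon$-stationarity for \eqref{problem} in $\mathcal O(n^{-1}K^{-1}\epsilon^{-3})$ rounds. The difficulty is that the consensus error, the tracking error, the estimation error, and the local drift all feed into one another. This paper shows how to close all of these loops at once.

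\subsection{Related Work}

Push--Pull \cite{PSXN,XK} mixes the decision variables with a row-stochastic matrix and tracks gradients with a column-stochastic one. Its stochastic version is analyzed in \cite{LLY,YP}. Recursive momentum comes from \cite{CO,TPPN}. It was combined with gradient tracking under doubly stochastic mixing in \cite{XKK}, and with local steps and a central server in \cite{CHWY}.

The closest work is \cite{DXT}, which contains the only earlier analysis of ASPP and LASPP with these guarantees that we know of. Beyond the Perron--Frobenius theorem, it uses ten lemmas for LASPP and five more for ASPP. The algorithms and the form of the bound are due to that paper. We also keep three of its algebraic steps: unrolling the local recursion, splitting the estimator into sampling noise and a drift term, and differencing the decision recursion so that its leading term carries no mixing constant. None of its estimates is assumed here.

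Our general tools are known. Sequence norms and small-gain arguments were applied to deterministic gradient tracking in \cite{XZSX,NOS}. Network errors are treated as convolutions in \cite{LLY,DXT}, and for strongly convex problems with doubly stochastic mixing in \cite{ACS}. Lemma~\ref{lem:perron} rests on the rank-one case of the identity $\|P\|_2=\|I-P\|_2$ for nontrivial projections \cite{Szyld}. Lemma~\ref{lem:descent} is the usual descent inequality for an inexact gradient, as in \cite{PAGE}. We include proofs of both.

\subsection{Contributions and Organization}

Theorem~\ref{thm:main} implies Theorems~1 and~2 of \cite{DXT} with their stated constants. Three changes remove most of the work.

\begin{itemize}
\item We take as the unknown the largest \emph{partial sum} of momentum increments within a round. The full sum drives the tracker, and the shorter sums give the local drift through an identity. The drift therefore needs no stochastic expansion or absorption argument of its own, as it does in \cite[Lemma~10]{DXT}.

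\item We solve the linear recursion for the estimation error before taking norms. One formula then bounds both the agents' errors and their average. It replaces the four second-moment recursions in \cite[Lemmas~5, 8, 13, 15]{DXT}, and no cross term between estimation error and drift arises.

\item We apply descent along the direction in which the weighted average actually moves. Apart from explicit noise and initialization terms, every error is then a small fraction of one number $Z$. One inequality for $Z$ replaces the successive eliminations in \cite[Lemmas~6, 9, 10]{DXT} and in the proofs of the two theorems there.
\end{itemize}

As a by-product, the network parameter $h^2=ns_A^2+ns_B^2+s_A^2s_B^2$ of \cite{DXT} is replaced by its last term. Section~2 fixes the setting, Section~3 states the algorithm and the results, and Section~4 concludes. The proofs of the lemmas and the theorem are in the appendix.

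\textit{Notation}: Points and gradients in $\mathbb R^p$ are rows. Vectors in $\mathbb R^n$, including the all-ones vector $\one$, are columns. A bold letter $\mathbf u\in\mathbb R^{n\times p}$ stacks the agents' rows $u_i$, and $\bar u:=n^{-1}\one^\top\mathbf u$. The matrix $\nabla f(\mathbf x)$ has rows $\nabla f_i(x_i)$ and row average $\overline{\nabla f}(\mathbf x)$. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_2$ for the Euclidean, Frobenius, and spectral norms.

\section{Preliminaries and Assumptions}

We work in the setting of \cite{DXT}. There are $n\ge2$ agents with a common starting point $x^{(0)}$, and agent $i$ has a stochastic gradient oracle $g_i(x,\xi_i)$.

\begin{assumption}\label{as:noise}
All samples are mutually independent. For some $\sigma\ge0$ and all $i$ and $x$,
\[
\E\, g_i(x,\xi_i)=\nabla f_i(x),\qquad \E\|g_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2 .
\]
\end{assumption}

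\begin{assumption}\label{as:lower}
For some finite $\Delta_f$ and all $i$, we have $f_i(x^{(0)})-\inf f_i\le\Delta_f$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For some $L>0$ and all $i$, $x$, and $y$, we have $\E\|g_i(x,\xi_i)-g_i(y,\xi_i)\|^2\le L^2\|x-y\|^2$.
\end{assumption}

\begin{assumption}\label{as:mix}
The matrix $A\in\mathbb R^{n\times n}$ is row-stochastic and $B\in\mathbb R^{n\times n}$ is column-stochastic. Each has a positive diagonal and induces a strongly connected directed graph.
\end{assumption}

These assumptions are in force throughout. By Jensen's inequality each $\nabla f_i$ is $L$-Lipschitz. A gradient step of size $1/L$ on $f_i$ then shows that $\|\nabla f_i(x^{(0)})\|^2\le2L\Delta_f$. Averaging Assumption~\ref{as:lower} gives $f(x^{(0)})-\inf f\le\Delta_f$.

Both $A$ and $B$ are primitive. The Perron--Frobenius theorem \cite[Chapter~8]{HJ} gives positive probability vectors with $\pi_A^\top A=\pi_A^\top$ and $B\pi_B=\pi_B$, such that $A^\tau\to\one\pi_A^\top$ and $B^\tau\to\pi_B\one^\top$ geometrically. As in \cite{DXT}, put
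\[
s_A:=\sum_{\tau\ge0}\|A^\tau-\one\pi_A^\top\|_2,\qquad
s_B:=\sum_{\tau\ge0}\|B^\tau-\pi_B\one^\top\|_2,\qquad
c:=n\pi_A^\top\pi_B .
\]
We also use
\[
s:=s_As_B,\qquad \mu_A:=\sqrt n\,\|\pi_A\|,\qquad \mu_B:=\sqrt n\,\|\pi_B\| .
\]

\begin{lemma}\label{lem:perron}
We have $1\le\mu_A\le\min\{\sqrt n,s_A\}$, $\;1\le\mu_B\le\min\{\sqrt n,s_B\}$, and $c\le\mu_A\mu_B\le s$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:perron}.

\section{Accelerated Stochastic Push--Pull with Local Updates}

\subsection{Algorithm Design}

We recall LASPP \cite[Algorithm~2]{DXT}. Fix positive integers $K,T,b_0$, step sizes $\alpha,\eta>0$, and $\beta\in[0,1)$. We write
\[
\theta:=1-\beta .
\]
Initially $x_i^{(0)}=x^{(0)}$ and $y_i^{(0)}=m_i^{(-1)}=0$, and $m_i^{(0)}$ is the mean of $b_0$ stochastic gradients of $f_i$ at $x^{(0)}$. In round $t\ge1$, agent $i$ starts from $x_i^{(t,0)}=x_i^{(t)}$ and computes, for $k=0,\dots,K-1$,
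\begin{align}
m_i^{(t,k)}&=g_i(x_i^{(t,k)},\xi_i^{(t,k)})+\beta\bigl(m_i^{(t-1)}-g_i(x_i^{(t-1)},\xi_i^{(t,k)})\bigr),\label{alg:m}\\
x_i^{(t,k+1)}&=x_i^{(t,k)}-\eta\bigl(y_i^{(t)}+m_i^{(t,k)}-m_i^{(t-1)}\bigr).\label{alg:local}
\end{align}
It then sets
\begin{equation}\label{alg:avg}
m_i^{(t)}=\frac{x_i^{(t)}-x_i^{(t,K)}}{\eta K}-y_i^{(t)}+m_i^{(t-1)}=\frac1K\sum_{k=0}^{K-1}m_i^{(t,k)} .
\end{equation}
Every round $t=0,\dots,T-1$ ends with the communication step
\begin{equation}\label{alg:comm}
\mathbf y^{(t+1)}=B\mathbf y^{(t)}+\mathbf m^{(t)}-\mathbf m^{(t-1)},\qquad
\mathbf x^{(t+1)}=A\mathbf x^{(t)}-\alpha\mathbf y^{(t+1)} .
\end{equation}
Stationarity is measured at $\hat x^{(t)}:=\pi_A^\top\mathbf x^{(t)}$. ASPP is the case $K=1$, in which $\mathbf x^{(t)}$, $\mathbf y^{(t)}$, and $\mathbf m^{(t)}$ do not depend on $\eta$.

\subsection{Convergence Analysis}

\subsubsection{Preliminaries}

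A symbol without a round index denotes the whole sequence over $t=0,\dots,T-1$. Thus $\mathbf x=(\mathbf x^{(t)})_t$, and we also write $\mathbf x^+:=(\mathbf x^{(t+1)})_t$ and $\mathbf x^{[k]}:=(\mathbf x^{(t,k)})_t$. The same notation applies to other letters. For round $0$ we set $\mathbf x^{(0,k)}:=\mathbf x^{(0)}$ and $\mathbf m^{(0,k)}:=\mathbf m^{(0)}$, so that $\mathbf m=K^{-1}\sum_{k<K}\mathbf m^{[k]}$ by \eqref{alg:avg}.

For random sequences of rows and of $n\times p$ matrices, respectively, define the norms
\[
\|u\|_T^2:=\frac1T\sum_{t=0}^{T-1}\E\|u^{(t)}\|^2,\qquad
\|\mathbf u\|_T^2:=\frac1{nT}\sum_{t=0}^{T-1}\E\|\mathbf u^{(t)}\|_F^2 .
\]
All sequences below have finite norm. This follows by induction, since $\E\|g_i(x,\xi_i)\|^2$ grows at most quadratically in $x$. With this normalization,
\[
\|\bar u\|_T\le\|\mathbf u\|_T,\quad
\|\pi_A^\top\mathbf u\|_T\le\mu_A\|\mathbf u\|_T,\quad
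\|\one u\|_T=\|u\|_T,\quad
\|n\pi_Bu\|_T=\mu_B\|u\|_T .
\]
Let $S$ be the delay operator, given by $(Su)^{(0)}=0$ and $(Su)^{(t)}=u^{(t-1)}$. It has norm at most $1$ and commutes with multiplication by a fixed matrix. By the triangle inequality, the operators
\[
H_A:=\sum_{\tau\ge0}(A^\tau-\one\pi_A^\top)S^\tau,\qquad
H_B:=\sum_{\tau\ge0}(B^\tau-\pi_B\one^\top)S^\tau
\]
have norms at most $s_A$ and $s_B$, respectively.

The analysis is built on the partial sums
\[
\mathbf d^{[k]}:=\frac1K\sum_{r=0}^{k-1}\bigl(\mathbf m^{[r]}-S\mathbf m\bigr),\qquad
D:=\max_{0\le k\le K}\|\mathbf d^{[k]}\|_T .
\]
The full sum $\mathbf d^{[K]}=(I-S)\mathbf m$ is the input of the tracking recursion in \eqref{alg:comm}. The shorter sums describe the local steps, because \eqref{alg:local} gives
\begin{equation}\label{drift}
\mathbf x^{(t,k)}-\mathbf x^{(t)}=-\eta\bigl(k\,\mathbf y^{(t)}+K\,\mathbf d^{(t,k)}\bigr),\qquad t\ge1 .
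\end{equation}
We denote the consensus error, the movement between rounds, and the local drift by
\[
C:=\|\mathbf x-\one\hat x\|_T,\qquad
X:=\|\mathbf x^+-\mathbf x\|_T,\qquad
R:=\max_{0\le k<K}\|\mathbf x^{[k]}-\mathbf x\|_T .
\]

\subsubsection{Convergence Guarantees}

Let $v:=c^{-1}\pi_A^\top\mathbf y^+$ and $V:=\|v\|_T$. By \eqref{alg:comm} we have $\hat x^+=\hat x-c\alpha v$, so $\hat x$ performs gradient descent with the inexact gradient $v$.

\begin{lemma}\label{lem:descent}
For all step sizes,
\[
\|\nabla f(\hat x)\|_T^2+(1-c\alpha L)V^2\le\frac{2\Delta_f}{c\alpha T}+\|v-\nabla f(\hat x)\|_T^2 .
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:descent}.

\medskip
Write $\mathbf e:=\mathbf m-\nabla f(\mathbf x)$ for the estimation error. Passing from $v$ to $\bar m$, then to $\overline{\nabla f}(\mathbf x)$, and then to $\nabla f(\hat x)$ gives
\begin{equation}\label{split}
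\|v-\nabla f(\hat x)\|_T\le\|v-\bar m\|_T+\|\bar e\|_T+LC .
\end{equation}
Two lemmas control the right-hand side. The first concerns the estimator and uses no property of the network. Noise and initialization enter it through
\[
\nu:=\Bigl(\frac{\theta^2\sigma^2}{K}+\frac{\sigma^2}{b_0T}\Bigr)^{1/2},\qquad
\delta:=\Bigl(\frac{2L\Delta_f}{T}\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:estimator}
For all step sizes,
\[
D\le2\nu+\delta+3LX+2LR,\qquad
\|\bar e\|_T\le\frac{\nu}{\sqrt{n\theta}}+\frac{LX}{\sqrt{nK\theta}}+\frac{LR}{\theta}.
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:estimator}.

\medskip
The second lemma concerns the linear updates \eqref{alg:local} and \eqref{alg:comm} and uses no property of the samples. It requires
\begin{equation}\label{steps}
0<\alpha\le\min\Bigl\{\frac1{30sL},\frac{\sqrt{nK\theta}}{20cL}\Bigr\},\qquad
0<\eta\le\frac1{100\mu_BKL}\min\Bigl\{\frac{c}{\mu_As_B},\,\theta\Bigr\}.
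\end{equation}
Define
\[
\kappa:=\max\Bigl\{\frac{\mu_As_B}{c},\frac{20\alpha sL}{\sqrt{nK\theta}}\Bigr\},\qquad Z:=V+3\kappa D .
\]
The two entries of $\kappa$ reflect the two main ways in which $D$ enters \eqref{split}: through $v-\bar m$, and through the term $X$ in the bound on $\bar e$.

\begin{lemma}\label{lem:network}
Under \eqref{steps}, we have $\kappa\le s/c$, $\;\|v-\bar m\|_T\le\kappa D$, and
\[
LC\le\frac Z{30},\qquad
\kappa LX\le\frac Z{30},\qquad
\frac{LX}{\sqrt{nK\theta}}\le\frac Z{20},\qquad
\kappa LR\le\frac Z{100},\qquad
\frac{LR}{\theta}\le\frac Z{100}.
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:network}.

\medskip
Inserting Lemma~\ref{lem:network} into the bound on $D$ gives a linear inequality for $Z$. Solving it yields the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:mix}, let $K,T,b_0$ be positive integers, let $\beta\in[0,1)$, and let $\alpha,\eta$ satisfy \eqref{steps} with $\theta=1-\beta$. Then LASPP satisfies
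\begin{equation}\label{main}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\hat x^{(t)})\|^2\le{}&
\frac{2\Delta_f}{c\alpha T}+\frac{4\theta\sigma^2}{nK}+\frac{43s^2\theta^2\sigma^2}{c^2K}\\
&+\frac{4\sigma^2}{nb_0\theta T}+\frac{43s^2\sigma^2}{c^2b_0T}+\frac{32s^2\Delta_fL}{c^2T}.
\end{aligned}
\end{equation}
ASPP satisfies the same bound with $K=1$ and no condition on $\eta$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}.

\begin{corollary}[Theorems 1 and 2 of \cite{DXT}]\label{cor:original}
Let $h^2:=ns_A^2+ns_B^2+s_A^2s_B^2$. For ASPP take $K=1$ and $(q_0,q_1,q_2)=(30,8,80)$. For LASPP take $(q_0,q_1,q_2)=(50,12,105)$ and
\[
0<\eta\le\min\Bigl\{\frac{c}{100ns_BKL},\frac{\theta}{100\sqrt n\,KL}\Bigr\}.
\]
In either case, if $0<\alpha\le\min\bigl\{\frac1{4cL},\frac1{q_0hL},\frac{\sqrt{nK\theta}}{20cL}\bigr\}$, then the left-hand side of \eqref{main} is at most
\[
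\frac{4\Delta_f}{c\alpha T}+\frac{q_1\theta\sigma^2}{nK}+\frac{q_2h^2\theta^2\sigma^2}{c^2K}
+\frac{4\sigma^2}{nb_0\theta T}+\frac{45h^2\sigma^2}{c^2b_0T}+\frac{36h^2\Delta_fL}{c^2T}.
\]
\end{corollary}
\begin{proof}
Since $s\le h$ and $\mu_A,\mu_B\le\sqrt n$, these conditions imply those of Theorem~\ref{thm:main}. Each term of \eqref{main} is at most the corresponding term above.
\end{proof}

The choices of $\theta$ and $b_0$ made in \cite{DXT} now give an explicit rate.

\begin{corollary}\label{cor:rate}
Let $T\ge\sqrt{nK}$, $\theta=(nK)^{1/3}T^{-2/3}$, and $b_0=\lceil (KT)^{1/3}n^{-2/3}\rceil$. Take the largest $\alpha$ and any $\eta$ allowed by \eqref{steps}. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\hat x^{(t)})\|^2\le
\frac{40\Delta_fL+8\sigma^2}{(nKT)^{2/3}}+\frac{86\,n^{2/3}s^2\sigma^2}{c^2K^{1/3}T^{4/3}}+\frac{92\,s^2\Delta_fL}{c^2T}.
\]
\end{corollary}
\begin{proof}
In \eqref{main}, use $b_0T\ge K/\theta^2$, $\;1/(c\alpha)\le30sL/c+20L/\sqrt{nK\theta}$, and $s/c\ge1$.
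\end{proof}

\begin{remark}
The first term gives the asymptotic complexity $\mathcal O(n^{-1}K^{-1}\epsilon^{-3})$ for reaching a mean squared gradient norm of $\epsilon^2$. Up to constants, it dominates once $T\ge n^2K^2(s/c)^6$. The same calculation with the bound of \cite{DXT} gives $n^2K^2(h/c)^6$. For example, let $A=B$ be doubly stochastic with $\|A-\one\one^\top/n\|_2\le\lambda$ for a fixed $\lambda<1$. Then $c=1$ and $s\le(1-\lambda)^{-2}$, whereas $h^2\ge2n$. This sufficient number of rounds therefore drops from order $n^5K^2$ to order $n^2K^2$.
\end{remark}

\section{Conclusion}

The guarantees for ASPP and LASPP follow from the descent inequality, one lemma on the estimator, and one lemma on the network. The partial sums of the momentum increments link the two lemmas, and through \eqref{drift} they also cover the local steps. The argument recovers the theorems of \cite{DXT} in full and shows that $s_As_B$ can take the place of $h$.

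\appendix
\numberwithin{equation}{section}
\section{Proofs for ASPP and LASPP}

\subsection{Proof of Lemma~\ref{lem:perron}}\label{app:perron}

A probability vector $\pi$ satisfies $1\le n\|\pi\|^2\le n$. Since $n\ge2$, we can write $\pi=\one/n+az$ with $a\in\mathbb R$ and a unit vector $z\perp\one$. Then
\[
\|I-\one\pi^\top\|_2^2\ge\|z-a\one\|^2=1+na^2=n\|\pi\|^2 .
\]
Hence the $\tau=0$ term of $s_A$ is at least $\mu_A$. After transposition, the same holds for $s_B$ and $\mu_B$. Finally, $c\le\mu_A\mu_B$ by the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Smoothness of $f$ and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
\[
f(\hat x^{(t+1)})\le f(\hat x^{(t)})-\frac{c\alpha}2\Bigl(\|\nabla f(\hat x^{(t)})\|^2+(1-c\alpha L)\|v^{(t)}\|^2-\|v^{(t)}-\nabla f(\hat x^{(t)})\|^2\Bigr).
\]
Sum over $t<T$, use $f(\hat x^{(0)})-f(\hat x^{(T)})\le\Delta_f$, and take expectations. \qed

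\subsection{Proof of Lemma~\ref{lem:estimator}}\label{app:estimator}

For $t\ge1$ and $k<K$, let $\varepsilon_i^{(t,k)}(x):=g_i(x,\xi_i^{(t,k)})-\nabla f_i(x)$ and
\begin{align}
\zeta_i^{(t,k)}&:=\theta\,\varepsilon_i^{(t,k)}(x_i^{(t-1)})+\bigl[\varepsilon_i^{(t,k)}(x_i^{(t)})-\varepsilon_i^{(t,k)}(x_i^{(t-1)})\bigr],\label{zeta}\\
\psi_i^{(t,k)}&:=g_i(x_i^{(t,k)},\xi_i^{(t,k)})-g_i(x_i^{(t)},\xi_i^{(t,k)}).\notag
\end{align}
For $t=0$, let $\zeta_i^{(0,k)}:=e_i^{(0)}$ and $\psi_i^{(0,k)}:=0$. Then \eqref{alg:m} and the convention for round $0$ read
\begin{equation}\label{decomp}
\mathbf m^{[k]}=\nabla f(\mathbf x)+\beta S\mathbf e+\bm\zeta^{[k]}+\bm\psi^{[k]} .
\end{equation}
The sample $\xi_i^{(t,k)}$ is independent of $(x_i^{(t,k)},x_i^{(t)})$, so $\|\bm\psi^{[k]}\|_T\le LR$ by Assumption~\ref{as:smooth}.

Put $\mathbf w^{[k]}:=K^{-1}\sum_{r<k}\bm\zeta^{[r]}$ for $k\le K$. Given the samples of the rounds before $t$, the two summands in \eqref{zeta} are centered functions of $\xi_i^{(t,k)}$ alone. Their conditional second moments are at most $\theta^2\sigma^2$ and $L^2\|x_i^{(t)}-x_i^{(t-1)}\|^2$. The rows $e_i^{(0)}$ are independent and centered, with second moments at most $\sigma^2/b_0$. It follows that the $nT$ random vectors $w_i^{(t,K)}$ are pairwise orthogonal in mean square, and that variances add over the local steps of each round $t\ge1$. Thus round $0$ and the first summands together contribute to $\mathbf w^{[k]}$ a sequence of norm at most $\nu$. The second summands contribute one of norm at most $LX/\sqrt K$. Hence
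\begin{equation}\label{wbound}
\|\mathbf w^{[k]}\|_T\le\nu+LX/\sqrt K .
\end{equation}

Let $\bm\psi:=K^{-1}\sum_{k<K}\bm\psi^{[k]}$. Averaging \eqref{decomp} over $k$ gives $\mathbf e=\beta S\mathbf e+\mathbf w^{[K]}+\bm\psi$, that is,
\begin{equation}\label{solution}
\mathbf e=\sum_{\tau\ge0}\beta^\tau S^\tau\mathbf w^{[K]}+\sum_{\tau\ge0}\beta^\tau S^\tau\bm\psi .
\end{equation}
The second sum has norm at most $LR/\theta$. By orthogonality, the row average of the first sum has squared norm
\[
\frac1{n^2T}\sum_{t=0}^{T-1}\sum_{\tau=0}^{t}\beta^{2\tau}\,\E\|\mathbf w^{(t-\tau,K)}\|_F^2
\le\frac{\|\mathbf w^{[K]}\|_T^2}{n(1-\beta^2)}\le\frac{\|\mathbf w^{[K]}\|_T^2}{n\theta}.
\]
With \eqref{wbound}, this proves the bound on $\|\bar e\|_T$.

To bound $D$, subtract $S\mathbf m=S\nabla f(\mathbf x)+S\mathbf e$ from \eqref{decomp} and sum over the first $k$ steps:
\[
\mathbf d^{[k]}=\frac kK(I-S)\nabla f(\mathbf x)-\frac kK\,\theta S\mathbf e+\Bigl(\mathbf w^{[k]}+\frac1K\sum_{r<k}\bm\psi^{[r]}\Bigr).
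\]
The first term has norm at most $\delta+LX$, where $\delta$ accounts for round $0$. The third has norm at most $\nu+LX+LR$ by \eqref{wbound}. So does the second, by the triangle inequality in \eqref{solution}. Adding the three bounds gives $D\le2\nu+\delta+3LX+2LR$. \qed

\subsection{Proof of Lemma~\ref{lem:network}}\label{app:network}

Lemma~\ref{lem:perron} and \eqref{steps} give
\begin{equation}\label{kappa}
\kappa\le\frac sc,\qquad 1\le s_B\le\mu_B\kappa,\qquad
\eta K\mu_BL\,\max\Bigl\{\kappa,\frac1\theta\Bigr\}\le\frac1{100}.
\end{equation}
For the last inequality, note that the second entry of $\kappa$ is at most $1/\sqrt{nK\theta}\le1/\theta$.

Unrolling \eqref{alg:comm} gives $\mathbf y^+=\sum_\tau B^\tau S^\tau\mathbf d^{[K]}$ and $\mathbf x^+=\one x^{(0)}-\alpha\sum_\tau A^\tau S^\tau\mathbf y^+$. In the first formula use $\sum_\tau S^\tau\mathbf d^{[K]}=\mathbf m$, and multiply the second by $I-\one\pi_A^\top$. The result is
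\begin{equation}\label{filters}
\mathbf y^+=n\pi_B\bar m+H_B\mathbf d^{[K]},\qquad
\mathbf x^+-\one\hat x^+=-\alpha H_A\mathbf y^+ .
\end{equation}
Multiplying the first identity by $c^{-1}\pi_A^\top$ shows that $\|v-\bar m\|_T\le\mu_As_BD/c\le\kappa D$. The same identity and \eqref{kappa} then give
\[
\|\mathbf y^+\|_T+D\le\mu_B(V+\kappa D)+(s_B+1)D\le\mu_BZ .
\]
Since $\mathbf y=S\mathbf y^+$ and round $0$ has no drift, \eqref{drift} yields $R\le\eta K\mu_BZ$. Both bounds on $R$ now follow from \eqref{kappa}. Likewise $\mathbf x-\one\hat x=S(\mathbf x^+-\one\hat x^+)$, so
\[
LC\le\alpha Ls_A\mu_BZ\le\alpha sLZ\le Z/30 .
\]

For $X$, apply $I-S$ to both identities in \eqref{filters}:
\[
(I-S)\mathbf y^+=n\pi_B\bar d^{[K]}+(I-S)H_B\mathbf d^{[K]},\qquad
\mathbf x^+-\mathbf x=-c\alpha\one v-\alpha H_A(I-S)\mathbf y^+ .
\]
The first sequence has norm at most $(\mu_B+2s_B)D\le3s_BD$. Therefore
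\[
X\le c\alpha V+3\alpha sD .
\]
Since $\kappa c\le s$, we obtain $\kappa LX\le\alpha sLZ\le Z/30$. By \eqref{steps} and the second entry of $\kappa$, we also obtain $LX/\sqrt{nK\theta}\le(V+3\kappa D)/20=Z/20$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $U:=(s/c)(2\nu+\delta)$. Multiply the bound on $D$ in Lemma~\ref{lem:estimator} by $\kappa$ and apply Lemma~\ref{lem:network}:
\[
\kappa D\le U+\Bigl(\frac3{30}+\frac2{100}\Bigr)Z=U+\frac3{25}Z .
\]
Thus $Z\le V+3U+\frac9{25}Z$. As $Z$ is finite, $\frac{16}{25}Z\le V+3U$. Now \eqref{split} and the same two lemmas give
\[
\|v-\nabla f(\hat x)\|_T\le U+\frac\nu{\sqrt{n\theta}}+\Bigl(\frac3{25}+\frac1{20}+\frac1{100}+\frac1{30}\Bigr)Z .
\]
The coefficient of $Z$ equals $\frac{16}{75}$, so the last term is at most $V/3+U$. Hence
\[
\|v-\nabla f(\hat x)\|_T\le\frac V3+\frac\nu{\sqrt{n\theta}}+\frac{4s\nu}c+\frac{2s\delta}c .
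\]
Square this using $(\sum_ja_j)^2\le\sum_ja_j^2/\omega_j$ with the weights $\omega=(\frac18,\frac14,\frac38,\frac14)$, which sum to one:
\[
\|v-\nabla f(\hat x)\|_T^2\le\frac89V^2+\frac{4\nu^2}{n\theta}+\frac{43s^2\nu^2}{c^2}+\frac{16s^2\delta^2}{c^2}.
\]
Because $c\alpha L\le\alpha sL\le\frac1{30}$, the left-hand side of Lemma~\ref{lem:descent} absorbs $\frac89V^2$. Substituting the values of $\nu^2$ and $\delta^2$ gives \eqref{main}. For ASPP, take $K=1$ and any $\eta$ allowed by \eqref{steps}, since $\hat x$ does not depend on $\eta$ in that case. \qed

\end{document}
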